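\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newcommand{\e}{\epsilon}
\newcommand{\A}{\mathsf{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}_c}
\newcommand{\zero}{\mathsf{0}}
\newcommand{\env}{\operatorname{env}}
\newcommand{\vn}{\circledast}
\newcommand{\cn}{\boxplus}

\begin{document}
\title{On the Optimal Speed of Parallel Syndrome Decoding of Spatially Coupled LDPC Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Near its threshold, a spatially coupled low-density parity-check code is decoded by a slow wave. Under belief propagation (BP), the speed of this wave is proportional to the energy gap $\Delta$. We ask whether another decoder can be faster. We allow every parallel syndrome decoder in which each processor reads one processor of its choice per round, with no limit on processors, memory or preprocessing of the graph. We work in the density evolution limit, with fixed degree distributions (variable degrees at least two, check degrees at least three), channels that strictly satisfy the stability condition, small $\Delta$, and coupling factor $w\ge 8/\Delta$.

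On every compact family of binary memoryless symmetric channels that contains no erasure channel, the best possible speed is $\Theta(w\Delta)$. Hence BP is optimal up to a constant factor. On the erasure channel it is not. There, a decoder with one processor per edge reaches speed $\Omega(w\sqrt\Delta/\log(1/\Delta))$, and no decoder exceeds $O(w\sqrt\Delta)$. The main tool is a density evolution inequality that holds for all adaptive query algorithms.
\end{abstract}

\section{Introduction}
Spatially coupled low-density parity-check (SCLDPC) codes \cite{FZ} can be decoded by belief propagation (BP) up to the potential threshold of the underlying ensemble \cite{KRU11,KRU13,Yedla,Kumar}. The price is time. Decoding starts at the ends of the chain and moves inward as a wave, and the wave slows down as the threshold is approached.

For the binary erasure channel (BEC), Kudekar, Richardson and Urbanke proved that the wave exists and bounded its speed \cite{KRU15}. Aref, Schmalen and ten Brink \cite{AStB} obtained upper bounds by comparing the potential that the wave releases with the potential that BP dissipates. El-Khatib and Macris \cite{EM} derived a formula for the speed on general binary memoryless symmetric (BMS) channels, assuming that a wave forms. In all these works the speed near the threshold scales as $w\Delta$, where $w$ is the coupling factor and $\Delta$ is the energy gap. This agrees with the conjecture that the number of iterations grows as the inverse of the gap to capacity \cite{KM,SW}.

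These results describe one algorithm. They leave open whether the slow wave is a property of the code or a defect of BP. It is true that $t$ iterations of BP are optimal among decoders that see a neighborhood of radius $t$. A parallel machine is not confined in this way. In $t$ rounds it can follow a path of length $2^t$, and it can choose the path according to what it has read. Neighborhood-counting bounds for fixed wiring, such as those of \cite{GWS}, do not cover such a machine. We know of no earlier bound on the wave speed that does.

In this paper we determine the order of the best speed of any parallel syndrome decoder, up to a logarithmic factor on the BEC. For fixed degree distributions, strictly stable channels, small $\Delta$ and $w\ge8/\Delta$, we prove the following.
\begin{center}
\begin{tabular}{l|c|c}
 & BP & best parallel decoder\\ \hline
compact family without erasure channels & $\Theta(w\Delta)$ & $\Theta(w\Delta)$\\
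erasure channel & $\Theta(w\Delta)$ & between $\Omega\big(w\sqrt\Delta/\log\frac1\Delta\big)$ and $O(w\sqrt\Delta)$
\end{tabular}
\end{center}
The number of nodes per position tends to infinity first, as in density evolution. In the converses the syndrome is uniformly random and is part of the input. We assume nothing about the existence of a wave or the number of fixed points. In \cite{AStB} the BEC was conjectured to be the fastest channel for BP at equal entropy. We do not decide that conjecture. We show that for optimal decoders, at equal energy gap, the BEC is faster than the other channels by an unbounded factor.

The difference arises at the check nodes. Consider a decoder with a limited budget of reads. If the other inputs of a check are noisy, then information about the last input is worth less than its face value, and so it is effectively more expensive. This causes a loss of first order. On the BEC each other input is perfect or useless. A loss then occurs only when two inputs are expensive at once, which is an event of second order.

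Several ingredients come from earlier work. The balance between released and dissipated potential follows \cite{AStB}, and the potential and the shift argument follow \cite{Yedla,Kumar}. Ben-David and Blais \cite{BB} discounted the score of a query algorithm exponentially in its cost and proved that this score tensorizes. We use the same discounting, but we turn the score into a channel and propagate it through the graph. Our erasure decoder uses the tree contraction of Miller and Reif \cite{MR}. Checks of residual degree two were exploited in \cite{TEP} to improve finite-length performance, and the rounds of plain parallel peeling were counted in \cite{JMT}. Our recursion for the BEC is akin to the link between Newton's method and the Strahler number of derivation trees \cite{EKL}.

\section{Preliminaries}
We fix the notation for channels, ensembles and the potential, and then define the class of decoders.

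\subsection{Channels and LDPC Ensembles}
We identify a BMS channel with the law of its reliability $\tau=|\tanh(\mathrm{LLR}/2)|\in[0,1]$. The point mass $\delta_\tau$ is the binary symmetric channel with crossover probability $(1-\tau)/2$. Erasure channels are the laws on $\{0,1\}$, and we identify them with their erasure probabilities. The perfect channel is $\zero$. We write $a\succeq a'$ if $a$ is degraded with respect to $a'$. The variable and check convolutions are $\vn$ and $\cn$. Define
\[
\psi_a(u)=\int\max(u,\tau)\,da,\qquad e_m(a)=1-\int\tau^{2m}da,\qquad E=e_1,\qquad B(a)=\int\sqrt{1-\tau^2}\,da .
\]
We use the following standard facts \cite[Ch.~4]{MCT}, \cite[Sec.~II]{Kumar}.
\begin{itemize}
\item The set of channels is compact in the weak topology. Both convolutions are bilinear, continuous and order preserving.
\item We have $a\succeq a'$ if and only if $\psi_a\le\psi_{a'}$. The functions $\psi_a$ are exactly the convex nondecreasing functions on $[0,1]$ with $u\le\psi(u)\le1$. (The derivative $\psi_a'$ is the distribution function of $\tau$.)
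\item The functionals $e_m$ and $B$ increase under degradation. Under $\cn$, $1-e_m$ is multiplicative and $B$ is subadditive. Under $\vn$, $B$ is multiplicative. The error probability of $a$ lies between $B(a)^2/4$ and $B(a)$.
\item The entropy is $H=\sum_{m\ge1}\gamma_me_m$, where $\gamma_m=1/(2m(2m-1)\ln2)$ and $\sum\gamma_m=1$. By the duality rule,
\[
H(a\vn a')=\langle a,a'\rangle:=\sum_m\gamma_m\,e_m(a)\,e_m(a').
\]
\end{itemize}
These functionals extend linearly to differences of channels. By the second fact, every family of channels has a \emph{best common degradation}. Its $\psi$ is the supremum of $\psi_a$ over all common degradations $a$.

Let $L,R$ be the node degree distributions, and let $\lambda=L'/L'(1)$ and $\rho=R'/R'(1)=\sum_r\rho_rx^{r-1}$. Variable degrees are at least $2$, check degrees are at least $3$, and all degrees are at most $d$. For transmission over $c$, the density evolution (DE) maps are
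\[
f(y)=c\vn\lambda^{\vn}(y),\qquad g(x)=\rho^{\cn}(x).
\]
Throughout, $c$ belongs to a compact set $\K$ of channels of positive capacity that satisfy the stability condition
\[
B(c)\,\lambda'(0)\,\rho'(1)<1 .
\]
Either $\K$ contains no erasure channel, or it contains only erasure channels. In the second case all densities below are erasure channels. A \emph{constant} is a positive number that depends only on $L$, $R$ and $\K$.

Let $\X$ be the set of all $c\vn h$, where $h$ is a channel. It is compact and convex, it contains $\zero$ and the range of $f$, and its members satisfy $x\preceq c$. By stability there are constants $\kappa<1$, $b\le1/2$ and $\sigma\le b/2$ with
\begin{equation}\label{eq:contr}
B(f(g(x)))\le\kappa B(x)\quad\text{if }B(x)\le2b,\qquad\quad \kappa(b+2\sigma)\le b-\sigma .
\end{equation}
Since $E(x)-E(x')=2\int_0^1(\psi_{x'}-\psi_x)\,du$, the functional $E$ is strictly monotone. By compactness there is a constant $\phi\le1$ such that
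\begin{equation}\label{eq:phi}
x\succeq x',\quad B(x)-B(x')\ge\sigma\quad\Longrightarrow\quad E(x)-E(x')\ge\phi .
\end{equation}

\subsection{Spatially Coupled LDPC Ensemble}
The SCLDPC$(L,R,N,w)$ ensemble \cite{KRU11,AStB} has $n$ variable nodes at each position $1,\dots,2N$. Edges from position $z$ go to checks at positions $z,\dots,z+w-1$. Unused check sockets are attached to \emph{virtual} variable nodes of degree one, which lie outside $[1,2N]$ and are known. We use only the standard local limit of this ensemble. As $n\to\infty$, a ball of fixed radius around a random variable node converges in law to a tree with independent degrees, drawn from $L$ at the root and from $\lambda,\rho$ elsewhere, and with independent uniform offsets in $\{0,\dots,w-1\}$.

A \emph{profile} is a sequence $a=(a_z)_{z\in\mathbb Z}$ of channels. Put
\[
(\A a)_z=\frac1w\sum_{j=0}^{w-1}a_{z-j},\qquad(\A^*a)_z=\frac1w\sum_{j=0}^{w-1}a_{z+j}.
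\]
The maps $f$ and $g$ act on profiles position by position. Coupled DE on an interval of positions is the map
\[
(Da)_z=f\big((\A^*g(\A a))_z\big)\ \text{ on the interval},\qquad (Da)_z=\zero\ \text{ outside it}.
\]
Besides $[1,2N]$, we use the intervals $[1,\ell]$ and $[1,\infty)$.

\subsection{Potential Function}
The potential of \cite{Kumar} is $U(x)=V(x)-F(g(x))$, where
\[
V(x)=\sum_m\gamma_m\Big[\frac{1-R(1-e_m(x))}{R'(1)}-e_m(x)\,\rho(1-e_m(x))\Big],\qquad F(y)=\frac{H(c\vn L^{\vn}(y))}{L'(1)} .
\]
On the BEC it is the potential used in \cite{Yedla,AStB}. Along line segments,
\begin{equation}\label{eq:diff}
dV=\langle x,dg(x)\rangle,\qquad dF=\langle f(y),dy\rangle,\qquad e_m(dg(x))=\rho'(1-e_m(x))\,e_m(dx).
\end{equation}
Since $f$ is monotone, $y'\succeq y$ implies
\begin{equation}\label{eq:conv}
\langle f(y),y'-y\rangle\le F(y')-F(y)\le\langle f(y'),y'-y\rangle .
\end{equation}
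For the same reason $F$ is convex on the segment from $y$ to $y'$. By induction, Jensen's inequality holds for $F$ on every finite totally ordered family.

\begin{defin}
The energy gap $\Delta$ is the minimum of $U$ over the fixed points $x\neq\zero$ of $f\circ g$. We denote a minimizer by $x^*$.
\end{defin}
By \eqref{eq:contr}, $B(c)\ge B(x^*)>2b$. The limit $\Delta\downarrow0$ is the approach to the potential threshold. From now on we assume
\begin{equation}\label{eq:regime}
c\in\K,\qquad 0<\Delta\le\Delta_0,\qquad w\ge8/\Delta,
\end{equation}
where $\Delta_0$ is a sufficiently small constant.

\begin{lem}\label{lem:U}
We have $U\ge0$ on $\X$, and $U(x)\ge\Delta$ for $x\in\X$ with $B(x)\ge b$.
\end{lem}
\emph{Proof:} Appendix~\ref{app:U}.

\subsection{Parallel Decoders}
We use the coset form of the code. The word $X$ is uniformly random. The decoder receives the channel outputs and the syndrome of $X$, that is, the parity of each check. BP performs equally well on all cosets.

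A \emph{parallel decoder} has any number of processors with unbounded states. Each channel output and each syndrome bit is initially held by a processor of its own. In each round, every processor selects one processor as a function of its own state, reads the whole state of that processor, and updates its own state arbitrarily. At the end, a designated processor gives the estimate of each bit. The decoder may be randomized, and it may depend arbitrarily on the channel and on the Tanner graph.

This is the concurrent-read, owner-write machine \cite{DR,Nisan} without resource bounds. It simulates circuits of bounded fan-in, and BP under any fixed schedule, with constant overhead in time.

\begin{defin}
A speed $v$ is achievable if for every $\eta>0$ there is a $T_0$ with the following property. For every $N$, there are parallel decoders with at most $N/v+T_0$ rounds whose ensemble-average bit error probability, at every position, has limit superior at most $\eta$ as $n\to\infty$. We write $v^*$ for the supremum of the achievable speeds, and $v_{\rm BP}$ for the same supremum restricted to flooding BP.
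\end{defin}

\section{Bounds on the Decoding Speed}
In the three theorems, $C_1$ and $C_2$ are constants. The first theorem fixes the benchmark.

\begin{thm}[Belief propagation]\label{thm:BP}
Under \eqref{eq:regime}, $\;C_1w\Delta\le v_{\rm BP}\le C_2w\Delta$.
\end{thm}

\begin{thm}[Non-erasure channels]\label{thm:main}
Suppose that $\K$ contains no erasure channel. Under \eqref{eq:regime},
\[
C_1w\Delta\le v_{\rm BP}\le v^*\le C_2w\Delta .
\]
\end{thm}

\begin{thm}[Erasure channel]\label{thm:BEC}
Suppose that $\K$ consists of erasure channels. Under \eqref{eq:regime},
\[
C_1\frac{w\sqrt\Delta}{\log(1/\Delta)}\le v^*\le C_2w\sqrt\Delta .
\]
The lower bound is attained, on every coset, with one processor per edge, each holding a bounded number of pointers and bits besides a clock.
\end{thm}

We prove the upper bounds in this section. The lower bound of Theorem~\ref{thm:BP} is proved in Appendix~\ref{app:BP}, and that of Theorem~\ref{thm:BEC} in Section~\ref{sec:alg} and Appendix~\ref{app:alg}.

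\subsection{Density Evolution with a Lag}
All three upper bounds come from one statement. It concerns recursions in which a check sees partly a current density $x$ and partly an older, worse density $\bar x$.

\begin{defin}
A lag rule of order $q\in\{1,2\}$ is a map $\Gamma(x,\bar x)$, defined for $x\preceq\bar x$ and monotone in both arguments, such that $g(x)\preceq\Gamma(x,\bar x)\preceq g(\bar x)$ and, for a constant $\chi$,
\begin{equation}\label{eq:lag}
E(\Gamma(x,\bar x))-E(g(x))\ge\chi\,\big(E(\bar x)-E(x)\big)^q\qquad\text{whenever }x,\bar x\in\X,\ B(x)\ge b .
\end{equation}
\end{defin}

\begin{prop}\label{prop:lag}
Let $\Gamma$ be a lag rule of order $q$. Let $a^{t,k}$, $t,k\ge0$, be profiles with $a^{t,k}\preceq a^{t,k-1}$. For $k\ge1$ put $y^{t,k}=\A^*\Gamma(\A a^{t,k},\A a^{t,k-1})$. Suppose that, for $1\le z\le2N$,
\begin{equation}\label{eq:rec}
a^{0,k}_z\succeq c,\qquad a_z^{t,0}\succeq c,\qquad a^{t+1,k}_z\succeq f(y_z^{t,k})\quad(k\ge1).
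\end{equation}
Then there are integers $s\le Cw\Delta^{1/q}$ and $\ell$, independent of $N$, with $C$ a constant, such that
\[
B\big(c\vn L^{\vn}(y_N^{t,k})\big)\ge b^{d+1}\qquad\text{for all }t\ge0\text{ and }1\le k\le(N-\ell/2)/s .
\]
In particular, this channel has error probability at least $p_1:=b^{2d+2}/4$.
\end{prop}
\emph{Proof:} Appendix~\ref{app:lag}.

The index $t$ is the depth of the tree, and the bound is uniform in $t$. The index $k$ counts levels of a resource. Each level advances the wave by at most $s$ positions.

\emph{Upper bound in Theorem~\ref{thm:BP}.} Let $a^{t,k}$ be the DE profile after $\min(t,k)$ iterations, and let $\Gamma(x,\bar x)=g(\bar x)$. This rule has order one, with
\[
\chi=\rho_0:=\min_{c\in\K}\rho'(1-E(c))>0 .
\]
The proposition shows that BP needs at least $(N-\ell/2)/s$ iterations to bring the error probability at position $N$ below $p_1$. \hfill$\square$

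\subsection{Non-Erasure Channels}\label{sec:ne}
Let $\mathcal T_t$ be the limiting tree of a bit at position $N$, cut after $t$ generations of variable nodes. We place on it a uniformly random word that satisfies all checks, with the virtual bits included in the word. Each variable node has a \emph{cell}. The cell holds the output of $c$, or the bit itself if the node is virtual. A \emph{strategy} knows the tree, reads cells adaptively, and guesses the root bit.

\begin{lem}\label{lem:tree}
Suppose that, for all $t\ge1$, every strategy that reads at most $d\,2^T$ cells of $\mathcal T_t$ errs with probability at least $p$. Then the error probability at position $N$ of parallel decoders with $T$ rounds has limit inferior at least $p$ as $n\to\infty$.
\end{lem}
\emph{Proof:} Appendix~\ref{app:tree}.

We now summarize all strategies by a single channel. An \emph{oracle} for a bit $X\in\{+,-\}$ is a finite family of finite-valued cells whose joint law depends on $X$. Each cell is free or costly. Let $Q$ be the number of costly cells that a strategy reads. For $0<\beta\le1$ and weights $\alpha=(\alpha_+,\alpha_-)\ge0$, define
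\[
S(\alpha)=\max_{\text{strategies}}\ \sum_{\xi=\pm}\alpha_\xi\,\mathbb E\big[\beta^Q\,1\{\text{guess}=\xi\}\,\big|\,X=\xi\big].
\]
Let $S_a$ be the same quantity for one free observation through the channel $a$. For $\alpha^u=(\frac{1+u}2,\frac{1-u}2)$ we have $2S_a(\alpha^u)-1=\psi_a(|u|)$. For any oracle, the function
\[
u\mapsto2\max\{S(\alpha^u),S(\alpha^{-u})\}-1
\]
is even and convex, and it lies between $|u|$ and $1$. It is therefore the function $\psi$ of a channel. We call this channel the \emph{envelope} $\env_\beta$ of the oracle. Thus $\env_\beta\succeq a$ if and only if $S\le S_a$. The envelope improves as $\beta$ increases.

The next lemma lets us replace an oracle by its envelope, even when reads from several oracles are interleaved.

\begin{lem}\label{lem:replace}
Consider oracles for bits $X_1,\dots,X_m$. Each depends only on its own bit, and they are independent given the bits. For a reward $r\ge0$, consider the value
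\[
\max_{\text{strategies}}\ \sum_{\xi\in\{\pm\}^m}\mathbb E\big[\beta^Q\,r(\xi,\text{guess})\,\big|\,X=\xi\big].
\]
If the first oracle has $\env_\beta\succeq a$, then replacing it by one free observation of $X_1$ through $a$ does not decrease the value.
\end{lem}

At a check node one can do better than replace every oracle.

\begin{lem}\label{lem:check}
Let $0<\tau_0<1$, $p_0=(1-\tau_0)/2$ and $\theta=1/(1-p_0^2)$. Suppose that $m\ge2$ independent uniform bits have oracles as above, each with $\env_\beta\succeq x$ and $\env_{\beta^\theta}\succeq\bar x$. Put $x_\tau=\bar x$ for $\tau<\tau_0$ and $x_\tau=x$ otherwise. Regarded together as an oracle for the parity of the bits, they satisfy
\[
\env_\beta\succeq\int(\delta_\tau\cn x_\tau)\;d\big(x^{\cn(m-1)}\big)(\tau).
\]
\end{lem}
\emph{Proofs:} Appendix~\ref{app:env}.

\emph{Upper bound in Theorem~\ref{thm:main}.} Put $\hat\rho(x)=\sum_r\rho_rx^{\cn(r-2)}$. Let $x=c\vn h$ with $B(x)\ge b$. Then $h$ has mass on $[0,1)$, and $c$ has mass on $(0,1)$. Hence $x$ has mass on $(0,1)$, and so does $\hat\rho(x)$. The integral $\int_{\tau<\tau_0}\tau^2d\hat\rho(x)$ is lower semicontinuous in $x$ and nondecreasing in $\tau_0$. By compactness there are constants $\tau_0<1$ and $\chi$ for which it is at least $\chi$ for all such $c$ and $x$. Define
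\[
\Gamma_0(x,\bar x)=\int(\delta_\tau\cn x_\tau)\,d\hat\rho(x)(\tau).
\]
This channel lies between $g(x)$ and $g(\bar x)$, and
\[
E(\Gamma_0(x,\bar x))-E(g(x))=\big(E(\bar x)-E(x)\big)\int_{\tau<\tau_0}\tau^2\,d\hat\rho(x).
\]
So \eqref{eq:lag} holds with $q=1$. To obtain monotonicity, let $\Gamma(x,\bar x)$ be the best common degradation of all $\Gamma_0(x',\bar x')$ with $x'\preceq x$, $\bar x'\preceq\bar x$ and $x'\preceq\bar x'$. Then $\Gamma$ is monotone and $\Gamma_0(x,\bar x)\preceq\Gamma(x,\bar x)\preceq g(\bar x)$. Hence $\Gamma$ is a lag rule of order one.

A measurable strategy on $\mathcal T_t$ is approximated arbitrarily well by strategies that see finite quantizations of the outputs. It therefore suffices to bound the latter, uniformly in the quantization. Regard each subtree as an oracle for its top bit. Its shape is free, and its cells are costly. Put
\[
\beta_k=2^{-\theta^{-k}},\qquad\text{so that }\beta_0=\tfrac12\text{ and }\beta_k^\theta=\beta_{k-1}.
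\]
Let $a_z^{t,k}$ be the $\beta_k$-envelope of the subtree of depth $t$ behind a variable-to-check message at position $z$. We verify \eqref{eq:rec}.

For $t=0$ the oracle is one cell, so $a_z^{0,k}\succeq c$. For $k=0$, reading a costly cell earns at most $(\alpha_++\alpha_-)/2\le\max(\alpha_+,\alpha_-)$. So $a_z^{t,0}$ is the useless channel.

For the recursion, note that $S$ averages over free information that is independent of the bit, such as degrees and positions. Hence each input of a check at position $z$ has envelopes degraded with respect to $(\A a^{t,k})_z$ at $\beta_k$ and $(\A a^{t,k-1})_z$ at $\beta_k^\theta$. Lemma~\ref{lem:check} applies to this pair and to every better pair. So the $\beta_k$-envelope of the subtree behind the check is degraded with respect to $\Gamma((\A a^{t,k})_z,(\A a^{t,k-1})_z)$. At a variable node, Lemma~\ref{lem:replace} replaces all oracles by channels and gives $a_z^{t+1,k}\succeq f(y_z^{t,k})$. In the same way, the envelope of $\mathcal T_{t+1}$ is degraded with respect to $c\vn L^{\vn}(y_N^{t,k})$.

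Let $k=\lfloor(N-\ell/2)/s\rfloor$. If a strategy reads at most $Q$ cells and errs with probability $P$, then Proposition~\ref{prop:lag} gives $\beta_k^Q(1-P)\le1-p_1$. Therefore
\[
P\ge p_1-(1-\beta_k^Q)\ge p_1-Q\theta^{-k}.
\]
By Lemma~\ref{lem:tree}, an error probability below $p_1/2$ requires $d\,2^T>p_1\theta^k/2$. Hence $v^*\le s/\log_2\theta\le C_2w\Delta$. \hfill$\square$

The proof uses only the number of inputs read. It thus also shows that estimating a single bit in the middle of a long chain, with error probability below $p_1/2$, takes $\exp(\Omega(N/(w\Delta)))$ adaptive reads.

\subsection{The Erasure Channel}
Let $c$ be the BEC$(\e)$, so that $g(x)=1-\rho(1-x)$ and $E(x)=B(x)=x$. For $0\le x\le\bar x\le1$ define
\begin{equation}\label{eq:tangent}
\Gamma(x,\bar x)=g(\bar x)-g'(\bar x)(\bar x-x).
\end{equation}
Since $g$ is increasing and concave, $\Gamma$ is monotone and lies between $g(x)$ and $g(\bar x)$. By Taylor's theorem,
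\begin{equation}\label{eq:taylor}
\tfrac12\rho''(1-\bar x)(\bar x-x)^2\le\Gamma(x,\bar x)-g(x)\le\tfrac12\rho''(1)(\bar x-x)^2 .
\end{equation}
On $\X=[0,\e]$, the factor $\rho''(1-\bar x)$ is bounded below by a constant. So $\Gamma$ is a lag rule of order two.

\emph{Upper bound in Theorem~\ref{thm:BEC}.} For a subtree, let $W\in[1,\infty]$ be the least number of unerased cells that determine its top bit. Peeling is optimal on a tree. Hence $W$ adds at a check node. At a variable node it is the minimum over the incoming checks and the node's own cell, which counts $1$ if it is unerased.

Let $a_z^{t,k}=\mathbb P(W\ge2^k)$ for the subtree of depth $t$ behind a message at position $z$. If a sum is less than $2^k$, then every term is less than $2^k$ and at most one term is $2^{k-1}$ or more. At a check whose inputs have tail probabilities $x$ at $2^k$ and $\bar x$ at $2^{k-1}$, this event has probability
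\[
\rho(1-\bar x)+\rho'(1-\bar x)(\bar x-x)=1-\Gamma(x,\bar x).
\]
So \eqref{eq:rec} holds. For $k=\lfloor(N-\ell/2)/s\rfloor$, Proposition~\ref{prop:lag} shows that the root has $W\ge2^k$ with probability at least $b^{d+1}$.

On this event, fewer than $2^k$ cells never determine the root. Given any transcript that does not determine it, the root bit is uniform. A strategy with fewer than $2^k$ reads therefore errs with probability at least $b^{d+1}/2$. Lemma~\ref{lem:tree} gives $v^*\le s\le C_2w\sqrt\Delta$. \hfill$\square$

\section{A Faster Decoder for the Erasure Channel}\label{sec:alg}
Each variable-to-check message has a processor and is either known or unknown. Initially a message is known if its channel output is unerased. The decoder runs in phases. The messages that are known at the start of a phase are called \emph{old}.

\emph{Start of a phase.} A non-old message from node $i$ is \emph{solved} if the output of $i$ is unerased, or if some other check of $i$ has all its other inputs old. Otherwise the message stores one pointer for each other check of $i$ that has exactly one non-old input among its other inputs. The pointer leads to that input and carries the parity of the two bits.

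\emph{Contraction.} All unsolved messages perform the following step simultaneously, $J=O(\log(1/\Delta))$ times. Each of them inspects the target of each of its pointers.
\begin{itemize}
\item If the target is solved, the message becomes solved.
\item If the target is unsolved and has no pointer, the pointer is deleted.
\item If the target is unsolved and has exactly one pointer, the two pointers are composed.
\item Otherwise the pointer is kept.
\end{itemize}

\emph{End of a phase.} The solved messages become known. Then each known message is forgotten independently, with a probability that depends on the phase and the position. These probabilities are chosen so that the erasure probabilities equal a reference profile, defined in Appendix~\ref{app:alg}. The same is done once before the first phase. Forgetting serves only to keep the analysis exact.

After the last phase the decoder runs a number of BP iterations that does not depend on $N$. A phase takes $O(\log(1/\Delta))$ rounds. Appendix~\ref{app:alg} shows that $O(N/(w\sqrt\Delta))$ phases suffice, up to a term independent of $N$.

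\section{Conclusion}
In the regime \eqref{eq:regime}, the slow decoding wave is a property of the code on every compact family of non-erasure channels. No parallel syndrome decoder improves on BP there by more than a constant factor. On the erasure channel, tree contraction gives a nearly quadratic improvement in the dependence on the gap, and no decoder gives more than a quadratic one.

We have not determined the best constant in Theorem~\ref{thm:main}, or whether the logarithm in Theorem~\ref{thm:BEC} is necessary. Our converses take $n\to\infty$ first, and they do not cover a decoder built for a single coset.

\appendices
\section{Proof of Lemma~\ref{lem:U}}\label{app:U}
Let $x\in\X$ and $x'=f(g(x))$. By \eqref{eq:diff}, the derivative of $U$ at $x$ in the direction $x'-x$ is
\[
-\sum_m\gamma_m\,\rho'(1-e_m(x))\,\big(e_m(x)-e_m(x')\big)^2 .
\]
The factors $\rho'$ are positive because $x\preceq c$, and the moments determine a channel. So the derivative is negative unless $x'=x$.

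By \eqref{eq:contr}, the compact convex set $\X\cap\{B\le b\}$ is invariant under $f\circ g$, and its only fixed point is $\zero$. Hence $\zero$ is the unique minimizer of $U$ on this set, and $U(\zero)=0$. By compactness, $U$ is at least a constant $u_0$ on $\X\cap\{B=b\}$, uniformly in $c$. A minimizer of $U$ on $\X\cap\{B\ge b\}$ either has $B=b$ or is a nonzero fixed point. The lemma follows if $\Delta_0\le u_0$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:lag}}\label{app:lag}
We construct a profile on a finite interval that the lagged recursion cannot decode, and we compare $a^{t,k}$ with its translates. Put
\[
c_0=\min\{\phi,\ \chi(\phi/2)^3(\phi/4)^q\},\qquad c_1=\gamma_1\rho_0\phi c_0,\qquad s=\big\lceil w(9\Delta/c_1)^{1/q}\big\rceil,\qquad\ell=2w\lceil4/\Delta\rceil .
\]
By \eqref{eq:regime}, with $\Delta_0$ small, we have $s\le Cw\Delta^{1/q}$, $s-1\le\phi w/4$, $s\le w$ and $\ell\ge16w$. In this appendix $D$ acts on $[1,\ell]$.

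\textbf{i) The comparison profile.} Call a profile a \emph{bump} if it is symmetric about a center and nondecreasing up to that center. The operators $\A$ and $\A^*$ map bumps to bumps. Indeed $(\A u)_{z+1}-(\A u)_z=(u_{z+1}-u_{z+1-w})/w$, and similarly for $\A^*$.

For a bump $u$ centered at $(\ell+1)/2$, let $x=\A u$, and let $\bar x_z$ be the worst of the channels $x_{z+j}$, $|j|\le s$. Define
\[
(\Phi u)_z=f\big((\A^*\Gamma(x,\bar x))_z\big)\ \text{ for }1\le z\le\ell,\qquad(\Phi u)_z=\zero\ \text{ otherwise}.
\]
The map $\Phi$ is monotone and preserves such bumps, and $\Phi u\succeq Du$. Let $u^0$ equal $x^*$ on $[1,\ell]$ and $\zero$ elsewhere, and let $u^{t+1}=\Phi u^t$. Since $\Gamma(x^*,x^*)=g(x^*)$, we have $u^1\preceq u^0$. So the sequence decreases.

Interpolate it linearly to real $t$. If $u$ lies between $u^t$ and $u^{t+1}$, then $u\succeq\Phi u^t\succeq\Phi u$. Thus, along the whole path,
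\begin{equation}\label{eq:super}
u\succeq\Phi u\succeq Du .
\end{equation}

\textbf{ii) A lower bound on the drive.} We claim that, along the path, for $w\le z\le\ell/2-2w$,
\begin{equation}\label{eq:drive}
b\le B(x_z)\le b+\sigma\quad\Longrightarrow\quad E(x_z)-E((\A Du)_z)\ge c_0(s/w)^q .
\end{equation}
If $B((\A Du)_z)\le b-\sigma$, this follows from \eqref{eq:phi}. Suppose instead that $B((\A Du)_z)>b-\sigma$. All positions used below lie in the nondecreasing halves of the bumps.

We have $(\A Du)_z\preceq f(g(x_{z+w-1}))$. So \eqref{eq:contr} forces $B(x_{z+w-1})>b+2\sigma$. Write $E_j=E(x_{z+j})$. Two applications of \eqref{eq:phi}, the second with $x'=\zero$, give
\[
E_{w-1}-E_0\ge\phi,\qquad E((\A Du)_z)\ge\phi .
\]
Fix an integer $i$ with $0\le i\le\phi w/2$. By monotonicity, the second inequality gives $E((Du)_{z-i})\ge\phi/2$. The increments of $E_j$ are at most $1/w$. So for $m=w-1-i$ we have $E_m\ge E_0+\phi/2$, and
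\[
\sum_{j=0}^m(E_{j+s}-E_j)=\sum_{j=0}^{s-1}(E_{m+1+j}-E_j)\ge\frac{s\phi}4 .
\]
Let $y=(\A^*g(x))_{z-i}$ and $y'=(\A^*\Gamma(x,\bar x))_{z-i}$. The positions $z,\dots,z+m$ enter these averages, and there $\bar x_{z+j}=x_{z+j+s}$ and $B(x_{z+j})\ge b$. By \eqref{eq:lag} and Jensen's inequality,
\[
E(y')-E(y)\ge\chi\,\big(\phi s/(4w)\big)^q .
\]

We carry this difference through the variable node. Write $f(y)=h\vn y$, where $h=c\vn\sum_l\lambda_ly^{\vn(l-2)}$ and $\lambda(x)=\sum_l\lambda_lx^{l-1}$. Then $f(y')\succeq h\vn y'$ and $E(h)\ge E(f(y))\ge\phi/2$. A direct computation gives
\[
E(\delta_\nu\vn\delta_\tau)=\frac{(1-\nu^2)(1-\tau^2)}{1-\nu^2\tau^2}=(1-\nu^2)-(1-\nu^2)^2\sum_{j\ge1}\nu^{2j-2}\tau^{2j}.
\]
Integrate against $h$ and $y'-y$. Every term is nonnegative. Keeping the term $j=1$ and applying Jensen's inequality, we get
\[
E(f(y'))-E(f(y))\ge E(h)^2\big(E(y')-E(y)\big)\ge(\phi/2)^2\chi\big(\phi s/(4w)\big)^q .
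\]
There are at least $\phi w/2$ choices of $i$. Since $x_z\succeq(\A\Phi u)_z$ by \eqref{eq:super}, averaging over $i$ proves \eqref{eq:drive}.

\textbf{iii) The energy balance.} Define the coupled potential
\[
\mathcal U(u)=\sum_{z=1}^{\ell+w-1}V(x_z)-\sum_{z=1}^{\ell}F\big((\A^*g(x))_z\big).
\]
For $u^0$, each position in $[w,\ell-w+1]$ contributes $\Delta$. At most $3w$ positions remain, and each contributes at most $1$. So $\mathcal U(u^0)\le\ell\Delta+3w\le2\ell\Delta$.

The channels $g(x_z)$ are totally ordered. Jensen's inequality for $F$ and Lemma~\ref{lem:U} therefore give $\mathcal U(u)\ge\sum_zU(x_z)\ge0$ along the path.

By \eqref{eq:diff},
\[
-\frac{d\,\mathcal U}{dt}=\sum_z\sum_m\gamma_m\,\big[e_m(x_z)-e_m((\A Du)_z)\big]\,\rho'(1-e_m(x_z))\,\Big[-\frac{d\,e_m(x_z)}{dt}\Big].
\]
All factors are nonnegative by \eqref{eq:super}. Suppose that $B(u^t_{\ell/2})<b$ for some $t$. Then $B(x_z)<b$ for all $z$ at that time. Each $z\in[w,\ell/2-2w]$ started from $x_z=x^*$, so $B(x_z)$ has crossed the interval $[b,b+\sigma]$. During the crossing, $E(x_z)$ fell by at least $\phi$, and \eqref{eq:drive} held. The term $m=1$ shows that this position dissipated at least $c_1(s/w)^q\ge9\Delta$.

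There are at least $\ell/4$ such positions. So $\mathcal U$ has fallen by more than $2\ell\Delta$, which is impossible. Hence
\begin{equation}\label{eq:stuck}
B(u^t_{\ell/2})\ge b\qquad\text{for all }t .
\end{equation}

\textbf{iv) Comparison.} We show by induction on $t$ that
\[
a^{t,k}_{z+o}\succeq u^t_z\qquad\text{for all }z,\text{ all }k\ge0,\text{ and all integers }o\in[sk,\,2N-\ell-sk].
\]
For $t=0$ or $k=0$ this follows from \eqref{eq:rec}, since $u_z^t\preceq c$. Suppose that it holds at $t$, let $k\ge1$, and let $x=\A u^t$. Then $(\A a^{t,k})_{z+o}\succeq x_z$. The offsets $o-j$ with $|j|\le s$ are allowed at level $k-1$, so $(\A a^{t,k-1})_{z+o}\succeq\bar x_z$. Hence
\[
y^{t,k}_{z+o}\succeq(\A^*\Gamma(x,\bar x))_z ,
\]
and \eqref{eq:rec} completes the induction.

Take $o=N-\ell/2$ and $z=\ell/2$. Then $f(y_N^{t,k})\succeq u^{t+1}_{\ell/2}$. Since $B(f(y))\le B(y)$, \eqref{eq:stuck} gives $B(y_N^{t,k})\ge b$. Together with $B(c)\ge b$, this proves the proposition. \hfill$\square$

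\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}
Fix the graph and the coins of the decoder. The state of a processor after $T$ rounds can be computed with at most $2^T$ adaptive reads of the input. Indeed, we compute its previous state, and then the previous state of the processor that it selects.

Fix $t$, and suppose that the ball of radius $2t$ around the target bit is a tree. Choose $j$ uniformly from $\{1,\dots,t\}$. With probability at least $1-2^T/t$, the decoder reads no syndrome bit of a check at distance $2j-1$ from the target. The other inputs split into two groups. The inner group depends only on bits at distance at most $2j-2$ and on their noise. The outer group depends only on the remaining bits and their noise. The two groups are independent.

A strategy on $\mathcal T_t$ can now simulate the decoder. It samples the rest of the graph given the ball, and it samples the outer inputs. It guesses arbitrarily if a check at distance $2j-1$ is read.

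For the inner inputs, let $X'$ be the word on the tree. The strategy draws independent uniform bits $\zeta_i$ and sets $X_i=X_i'\oplus\zeta_i$ at the non-virtual nodes. These bits are independent and uniform. By channel symmetry, the output for $X_i$ is obtained from the cell of $i$ and from $\zeta_i$. The syndrome bit of a check is the sum of $\zeta_i$ over its non-virtual neighbors and of $X'_i$ over its virtual neighbors. So each input costs at most $d$ cells. Finally, the strategy corrects the decoder's estimate by the bit $\zeta$ of the root.

The error probability of the decoder is therefore at least $p-2^T/t-o(1)$ as $n\to\infty$. Let $t\to\infty$. \hfill$\square$

\section{Proofs of Lemmas~\ref{lem:replace} and~\ref{lem:check}}\label{app:env}
\emph{Proof of Lemma~\ref{lem:replace}.} Let $\mathcal P$ be the set of functions on $\mathbb R_+^2$ that are maxima of finitely many linear forms with nonnegative coefficients. For $p\in\mathbb R^2_+$ put $M_p(\alpha)=\max(p_+\alpha_+,p_-\alpha_-)$.

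Every $S\in\mathcal P$ is a finite sum of functions $M_p$. To see this, let $S(\cdot,1)$ have slope jumps $\mu_j$ at the points $r_j$. Then
\[
S(\alpha)=\mu\alpha_++\mu'\alpha_-+\sum_j\mu_j\max(\alpha_+,r_j\alpha_-),
\]
where $\mu\ge0$ is the slope of the first linear piece and $\mu'\ge0$ is the intercept of the last.

For $S=\sum_jM_{p^j}$ and $S'=\sum_iM_{q^i}$, define
\[
[S,S']=\sum_{i,j}\max(p^j_+q^i_+,\,p^j_-q^i_-)=\sum_jS'(p^j)=\sum_iS(q^i).
\]
The last two expressions show that this pairing does not depend on the representations. They also show that it is additive and monotone in each argument.

A history consists of a history $h$ of the first oracle and a history $h'$ of the others. Its probability, and its discount, factor accordingly. Define two functions in $\mathcal P$, in which $Q$ includes the costly cells of the given history. Maximizing over continuations of $h$ inside the first oracle, put
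\[
S_h(\alpha)=\max\sum_{\xi_1}\alpha_{\xi_1}\mathbb E\big[\beta^Q1\{h\}\,1\{\text{guess}=\xi_1\}\mid X_1=\xi_1\big].
\]
Maximizing over continuations of $h'$ inside the other oracles, put
\[
S'_{h'}(\alpha)=\max\sum_{\xi}\alpha_{\xi_1}\mathbb E\big[\beta^Q1\{h'\}\,r(\xi,\text{guess})\mid X=\xi\big].
\]
If one more cell of the first oracle is read, then $S_h$ is at least the sum of the functions of the resulting histories. The same holds for $S'_{h'}$ and the other oracles. Hence $[S_h,S'_{h'}]$ is at least the sum of its values over the answers to any next read.

Let $p_\pm$ be the discounted probabilities of $h$ given $X_1=\pm$. Then $M_p\le S_h$. Stopping at $(h,h')$ earns at most
\[
S'_{h'}(p)=[M_p,S'_{h'}]\le[S_h,S'_{h'}].
\]
By backward induction, the value is at most $[S_\emptyset,S'_\emptyset]$. Write $S'_\emptyset=\sum_iM_{q^i}$, and let $P(y|\pm)$ be the likelihoods of the channel $a$. Since $S_\emptyset\le S_a$,
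\[
[S_\emptyset,S'_\emptyset]=\sum_iS_\emptyset(q^i)\le\sum_iS_a(q^i)=\int S'_\emptyset\big(P(y|+),P(y|-)\big)\,dy .
\]
The right side is the value after the replacement. \hfill$\square$

For each $y$, the integrand is a value of the same kind with one oracle fewer. So the lemma can be applied repeatedly.

\emph{Proof of Lemma~\ref{lem:check}.} By Lemma~\ref{lem:replace}, replace the first $m-1$ oracles by free observations through $x$. Given these observations, the parity of the first $m-1$ bits is known with a reliability $\tau$ whose law is $x^{\cn(m-1)}$. Put $p=(1-\tau)/2$. After relabeling the values of $X_m$ if necessary, the target bit equals $X_m$ with probability $1-p$. It suffices to bound the remaining value by $S_{\delta_\tau\cn x_\tau}(\alpha)$.

For $\tau\ge\tau_0$, replace the last oracle by $x$ as well. Now let $\tau<\tau_0$, so that $p\ge p_0$. Given $X_m=\pm$, the undiscounted reward is
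\[
\mu_\pm+\alpha'_\pm1\{\text{guess}=\pm\},\qquad\text{where }\ \mu_\pm=p\,\alpha_\mp,\quad\alpha'_\pm=(1-p)\alpha_\pm-p\,\alpha_\mp .
\]
If one of the $\alpha'_\pm$ is nonpositive, the same guess is best under both hypotheses. The value is then $\max(\alpha_+,\alpha_-)$, which is at most $S_a(\alpha)$ for every channel $a$.

Otherwise both ratios $\alpha_\mp/\alpha_\pm$ exceed $p/(1-p)$. Hence
\[
\frac{\mu_\pm}{\mu_\pm+\alpha'_\pm}=\frac{p\,\alpha_\mp}{(1-p)\alpha_\pm}\ge p_0^2,\qquad\text{that is,}\qquad\frac{\theta\,\alpha'_\pm}{\mu_\pm+\alpha'_\pm}\le1 .
\]
The weighted inequality of arithmetic and geometric means gives $\mu_\pm+\alpha'_\pm\beta^{\theta Q}\ge(\mu_\pm+\alpha'_\pm)\beta^Q$. Therefore
\[
\beta^Q\big(\mu_\pm+\alpha'_\pm1\{\text{guess}=\pm\}\big)\le\mu_\pm+\alpha'_\pm\beta^{\theta Q}1\{\text{guess}=\pm\}.
\]
Since $\env_{\beta^\theta}\succeq\bar x$, the value is at most $\mu_++\mu_-+S_{\bar x}(\alpha')$. By the same form of the reward, this equals $S_{\delta_\tau\cn\bar x}(\alpha)$. \hfill$\square$

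\section{Proof of the Lower Bound in Theorem~\ref{thm:BP}}\label{app:BP}
In this appendix and the next, $D$ acts on $[1,\infty)$. Removing the right termination can only degrade the densities. The following lemma is a quantitative form of the shift argument of \cite{Yedla,Kumar}. It holds for every channel and every number $\Delta>0$ with $w\ge8/\Delta$.

\begin{lem}\label{lem:shift}
Let $a$ be a nondecreasing profile with $a_z=\zero$ for $z\le0$ and $Da\preceq a$. Put $x=\A a$ and $g_z=g(x_z)$. For $z_0\ge1$ and $z_1=z_0+w\lceil8/\Delta\rceil$,
\[
\sum_{z=1}^{z_1}\big\langle x_z-(\A Da)_z,\;g_z-g_{z-1}\big\rangle\ge\min_{z_0\le z\le z_1}U(x_z)-\frac\Delta4 .
\]
\end{lem}
\begin{proof}
Since $0\le H\le1$, there is a $Z\in[z_0,z_1]$ with $H(g_{Z+w}-g_Z)\le\Delta/8$. All terms of the sum are nonnegative, so we may stop it at $Z$. By \eqref{eq:diff},
\[
\sum_{z=1}^Z\langle x_z,g_z-g_{z-1}\rangle\ge V(x_Z).
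\]
Let $y=\A^*g(x)$. Exchanging the sums and adding nonnegative terms gives
\[
\sum_{z=1}^Z\langle(\A Da)_z,g_z-g_{z-1}\rangle\le\sum_{z=1}^Z\langle f(y_z),y_z-y_{z-1}\rangle .
\]
We have $e_m(y_z-y_{z-1})\le1/w$ for all $m$. By \eqref{eq:conv}, the $z$th term on the right is at most
\[
F(y_z)-F(y_{z-1})+\frac1wH\big(f(y_z)-f(y_{z-1})\big).
\]
So the right side is at most $F(y_Z)+1/w$. Finally, \eqref{eq:conv} gives $F(y_Z)\le F(g_Z)+H(g_{Z+w}-g_Z)$. Subtracting the two estimates proves the lemma.
\end{proof}

Run DE from $a_z=c$ for $z\ge1$. Every iterate satisfies the hypotheses of the lemma. Note that $e_m(g_z-g_{z-1})\le\rho'(1)/w$. As long as $B(x_{z_0})\ge b$, Lemmas~\ref{lem:U} and~\ref{lem:shift} show that each iteration decreases $\sum_{z=1}^{z_1}H(x_z)$ by at least $3w\Delta/(4\rho'(1))$. This sum lies in $[0,z_1]$. Hence $B(x_{z_0})<b$ after $O(z_1/(w\Delta))$ iterations.

\emph{Final stage.} Suppose that $B(x_z)\le2b$ for all $z\le z_0$. By \eqref{eq:contr}, after $j$ more iterations $B(x_z)\le2b\kappa^j$ for $z\le z_0-jw$. The bit error probability at positions up to $z_0-(j+1)w$ is then at most $2b\rho'(1)\kappa^j$. Choose $j$ so that this is at most $\eta$, and take $z_0=2N+(j+1)w$.

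An iteration takes a constant number of rounds, and $z_1-2N$ does not depend on $N$. Hence $v_{\rm BP}\ge C_1w\Delta$. \hfill$\square$

\section{Proof of the Lower Bound in Theorem~\ref{thm:BEC}}\label{app:alg}
Let $\e_+=\e+\Delta$, which is at most $1$ for small $\Delta_0$. Let $D_+$ and $U_+$ refer to the BEC$(\e_+)$. The function $U$ is nondecreasing on $[\e,1]$, and $U-U_+\le\Delta/L'(1)\le\Delta/2$. So Lemma~\ref{lem:U} gives
\begin{equation}\label{eq:Uplus}
U_+(x)\ge\Delta/2\qquad\text{for }b\le x\le1 .
\end{equation}

\textbf{i) The reference profiles.} Call a profile $\bar a$ \emph{admissible} if it is nondecreasing, zero for $z\le0$, positive for $z\ge1$, and satisfies $D_+\bar a\le\bar a$. The first reference profile equals $\e_+$ for $z\ge1$ and is admissible.

Given an admissible $\bar a$, let $\bar x=\A\bar a$. With $\Gamma$ from \eqref{eq:tangent}, define for $0\le a\le\bar a$
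\[
(\Psi a)_z=\e_+\lambda\big((\A^*\Gamma(\A a,\bar x))_z\big)\ \text{ for }z\ge1,\qquad(\Psi a)_z=0\ \text{ for }z\le0 .
\]
The map $\Psi$ is monotone and convex, and it preserves nondecreasing profiles. Moreover $\Psi a\ge D_+a$ and $\Psi\bar a=D_+\bar a\le\bar a$. So the iterates of $\bar a$ decrease to a nondecreasing fixed point $\hat a$ of $\Psi$. The next reference profile is
\[
a^{\rm new}=(1-\sigma)\hat a+\sigma\bar a .
\]
By convexity, $D_+a^{\rm new}\le\Psi a^{\rm new}\le a^{\rm new}$. So $a^{\rm new}$ is admissible.

\textbf{ii) The number of phases.} Take $z_0$ and $z_1$ as in Appendix~\ref{app:BP}. Put
\[
\hat x=\A\hat a,\qquad P=\sum_{z=1}^{z_1+w}(\bar a_z-\hat a_z).
\]
For $z\le z_1+w$ we have $0\le\bar x_z-\hat x_z\le P/w$. Since $\hat a=\Psi\hat a$, \eqref{eq:taylor} gives, for $z\le z_1$,
\[
0\le\hat x_z-(\A D_+\hat a)_z\le\tfrac12\lambda'(1)\rho''(1)(P/w)^2 .
\]
Apply Lemma~\ref{lem:shift} to $\hat a$ and the channel $\e_+$. The increments of $g$ sum to at most $1$. If $\hat x_{z_0}\ge b$, then \eqref{eq:Uplus} yields
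\[
\tfrac12\lambda'(1)\rho''(1)(P/w)^2\ge\Delta/4 .
\]
In that case the sum of the reference profile over $[1,z_1+w]$ falls by $(1-\sigma)P=\Omega(w\sqrt\Delta)$. Within $O((z_1+w)/(w\sqrt\Delta))$ phases we therefore reach $\hat x_{z_0}<b$. Then $(\A a^{\rm new})_{z_0}\le b+\sigma\le2b$, and the final stage of Appendix~\ref{app:BP} applies.

\textbf{iii) Pointer trees.} It remains to show that one phase takes erasure probabilities $\bar a$ to at most $a^{\rm new}$. Forgetting then makes them equal to $a^{\rm new}$. Virtual nodes to the right of the chain are treated as nodes whose output is never erased, and their messages are forgotten in the same way.

For a fixed number of rounds the decoder is local, so we may work on the limiting tree. There the state of a message depends only on the subtree behind it, including the coins in that subtree.

The initial pointers below a non-old message form a \emph{pointer tree}. The \emph{record} of a node of this tree says whether the node is initially solved. If it is not, the record lists its degree, the positions and degrees of its other checks, and the socket and position of the target of each pointer.

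Let $I_0(\mu)=\{\mu\}$. Let $I_{j+1}(\mu)$ be the union of $I_j(\mu)$ and the sets $I_j(\nu)$ over the targets $\nu$ of $\mu$ after $j$ steps. Induction on $j$ gives three facts.
\begin{itemize}
\item $I_j(\mu)$ is a subtree rooted at $\mu$. Its records determine both $I_j(\mu)$ and the state of $\mu$ after $j$ steps.
\item If $\mu$ is unsolved after $j$ steps, then no node of $I_j(\mu)$ is initially solved.
\item If $\mu$ is unsolved after $j$ steps, then every descendant outside $I_j(\mu)$ lies at or below a current target of $\mu$.
\end{itemize}

We also need the counting argument of \cite{MR}. Consider a finite pointer tree without solved nodes. Partition its non-root nodes with at most one pointer into maximal downward paths. After one step, the first, third, fifth, \dots\ nodes of each path are no longer reachable from the root. These paths contain at least half of the non-root nodes, because leaves are at least as numerous as branching nodes. So each step multiplies the number of reachable non-root nodes by at most $3/4$.

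Suppose that $\mu$ is unsolved and still has a pointer after $J$ steps. Replace every child outside $I_J(\mu)$ by an unsolved leaf. This does not change the state of $\mu$, and it leaves at most $d\,|I_J(\mu)|$ non-root nodes. Hence $|I_J(\mu)|\ge(4/3)^J/d$. We choose $J=O(\log(1/\Delta))$ so that this is at least $2\Delta^{-1}\ln(1/\sigma)$. Since $\e/\e_+\le1/(1+\Delta)$, every such $\mu$ satisfies
\begin{equation}\label{eq:big}
(\e/\e_+)^{|I_J(\mu)|}\le\sigma .
\end{equation}

\textbf{iv) Change of measure.} To an unsolved record $\omega$ at position $z\ge1$, assign the weight $\pi(\omega)$ that is the product of the following factors:
\begin{itemize}
\item $\e_+$, and the probability of the listed degrees and positions;
\item for each check without a pointer, the probability that at least two of its other inputs are non-old;
\item for each check with a pointer, the probability that its other inputs, apart from the target, are old.
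\end{itemize}
At a check, the case without a pointer has total weight $g(\bar x)-g'(\bar x)\bar x$. The case with a pointer has total weight $g'(\bar x)$, with the position of the target uniform in the window. Therefore, for $0\le a\le\bar a$,
\begin{equation}\label{eq:gen}
\sum_\omega\pi(\omega)\prod_{\nu}a_{z(\nu)}=(\Psi a)_z ,
\end{equation}
where $\nu$ ranges over the targets in $\omega$ and $z(\nu)$ is the position of $\nu$.

Define an auxiliary branching process. A node at position $z$ receives the record $\omega$ with probability $\pi(\omega)\prod_\nu\bar a_{z(\nu)}/\bar a_z$. By \eqref{eq:gen}, these probabilities sum to $(\Psi\bar a)_z/\bar a_z\le1$. With the remaining probability the node is solved.

Fix a finite rooted subtree $I$ with unsolved records, and let its root be at position $z$. Suppose that, in the decoder, the root is non-old and its pointer tree contains $I$ with these records. Then the listed degrees and positions occur, the outputs of all nodes of $I$ are erased, the conditions on the checks hold, and all children outside $I$ are non-old. These requirements concern independent variables and disjoint subtrees. So the probability of this event is at most
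\[
\Big(\frac{\e}{\e_+}\Big)^{|I|}\prod_{\mu\in I}\pi(\omega_\mu)\prod_{\nu\text{ child outside }I}\bar a_{z(\nu)}
=\Big(\frac\e{\e_+}\Big)^{|I|}\,\bar a_z\,\mathbb P_{\rm aux}(I\text{ with these records}).
\]

Sum this bound over the possible values of $I_J$, with their records, that leave the root unsolved. By the first fact in iii), the corresponding auxiliary events are disjoint. Let $p'$ be the total auxiliary probability of those in which the root has no pointer left. In these events the whole tree is finite and has no solved node. By \eqref{eq:gen} and induction on the height of the tree,
\[
\bar a_zp'\le\lim_{j\to\infty}(\Psi^j0)_z\le\hat a_z .
\]
All the other events satisfy \eqref{eq:big}. The probability that the message is unknown after contraction is therefore at most
\[
\bar a_z\big(p'+\sigma(1-p')\big)\le(1-\sigma)\hat a_z+\sigma\bar a_z=a_z^{\rm new}.
\]
Together with ii), and with $O(\log(1/\Delta))$ rounds per phase, this gives $v^*\ge C_1w\sqrt\Delta/\log(1/\Delta)$. \hfill$\square$

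\end{document}
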